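# Online Connected Facility Location Is No Harder Than Its Two Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Connected Facility Location problem (OCFL) combines Online Facility Location (OFL) with Online Steiner Tree (OST). We ask whether, on a given network known in advance, the combination can be harder than both of its parts, and we show that it is harder by at most a constant factor. From any $\alpha$-competitive OFL algorithm and any $\beta$-competitive OST algorithm for the network we obtain an $O(\alpha+\beta)$-competitive OCFL algorithm, for every cost scaling factor $M\ge 0$. The reduction takes polynomial time, and it can be made deterministic when the two given algorithms are. For the worst $M\ge0$ and inputs of unrestricted length, this determines the competitive ratio of every network up to a constant factor. On trees and outerplanar graphs it gives a deterministic $O(\log n/\log\log n)$-competitive algorithm for $n$ clients, which is optimal for every fixed $M$.

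**Keywords:** Online Algorithms, Competitive Analysis, Connected Facility Location, Steiner Tree, Rent-or-Buy, Online Rounding.

## 1 Introduction

We first recall the three problems that this paper compares.

In the Online Facility Location problem (OFL), clients appear one by one in a metric space. Each must be assigned at once to an open facility, and the algorithm pays opening costs and assignment distances. The problem was introduced by Meyerson [1]. Fotakis [2] showed that its competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$, and that a deterministic algorithm attains this bound for arbitrary opening costs.

In the Online Steiner Tree problem (OST), terminals appear one by one and must be joined to a growing tree. Imase and Waxman [3] showed that its competitive ratio is $\Theta(\log n)$, attained by the greedy algorithm. Particular graphs can be much easier. The ratio is 1 on trees, and Matsubayashi [4] gave a deterministic non-greedy algorithm with constant ratio on edge-weighted outerplanar graphs.

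The Online Connected Facility Location problem (OCFL) is the OFL with the further requirement that the open facilities be joined to a root, at a price of $M$ per unit of length. San Felice, Williamson and Lee [5] proposed the problem. They combined an $\alpha$-competitive OFL algorithm with the greedy OST algorithm, of ratio $\beta$, and proved a ratio of $O(\alpha\beta)=O(\log^2 n)$. The same authors [6] later obtained a randomized $O(\log n)$ bound, and Umboh [7] a deterministic one.

These bounds are tight on the worst graphs, but they do not tell us whether the OCFL is easy wherever its two parts are easy. The known algorithms cannot settle this. They open only facilities that their OFL subroutine has opened, and we show that this rule can lose a factor $\Omega(\sqrt{\log n})$ even when $\alpha=\beta=1$.

When every vertex is a free facility site, the OCFL becomes the single-source rent-or-buy problem, for which black-box reductions are known. Awerbuch, Azar and Bartal [8] obtain ratio $O(\beta)$ with randomization, while the deterministic reduction of Bartal, Charikar and Indyk [9] gives $O(\beta^2)$. Later work [7, 10] avoids the square in worst-case bounds by designing specific algorithms.

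**Our Contributions.** Fix a network, known in advance, and any algorithms for the OFL and the OST on it, with ratios $\alpha$ and $\beta$. We prove the following.

- For every $M\ge0$ there is a randomized $(36\alpha+54\beta)$-competitive algorithm for the OCFL (Theorem 1).
- If the two algorithms are deterministic, there is a deterministic $O(\alpha+\beta)$-competitive algorithm (Theorem 3). For single-source rent-or-buy, this improves the black-box bound from $O(\beta^2)$ to $O(\beta)$.
- For the worst $M\ge0$ and inputs of unrestricted length, the optimal OCFL ratio of every network is within a constant factor of the larger of its optimal OFL and OST ratios (Theorem 4).
- On trees and on outerplanar graphs, the competitive ratio of the OCFL is $\Theta(\log n/\log\log n)$ for every fixed $M$ (Theorem 5). To our knowledge, the best previous upper bound for these classes was $O(\log n)$.

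The proofs have two main ingredients. The first is a rule that opens facilities along an arbitrary growing tree and charges them to its length. The second is an online rounding theorem (Theorem 2). It replaces a random growing tree by a deterministic one that is, up to constant factors, as short and as close to each request.

We borrow several ideas. The virtual OFL solution comes from [5], and the sampling argument from [8, 11]. The rounding uses filtering by radii as in Shmoys, Tardos and Aardal [12], and moats as in Goemans and Williamson [13]. Its two probability thresholds are in the spirit of the online rounding for facility location of Lattanzi, Panigrahi and Svensson [14]. The way a ball passes its charge to smaller balls is inspired by Schul's work on the analyst's traveling salesman problem [15].

## 2 Problem Definitions

A *network* $\mathcal N$ consists of a finite connected graph $G=(V,E)$ with positive edge lengths, a set of facility sites $F\subseteq V$, opening costs $f:F\to\mathbb R_{\ge0}$, and a root $r\in F$ with $f(r)=0$. We write $d$ for the shortest-path distance and $\ell$ for total length. The complete metric graphs of [5] are a special case. The network and the scaling factor $M\ge0$ are known from the start.

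In the OCFL, clients $D=(1,\dots,n)$ arrive at vertices, possibly with repetitions. We identify a client with its vertex when taking distances. The algorithm keeps a set $F'\ni r$ of open facilities and a connected subgraph $X$ containing $F'$. Both can only grow. Before the next arrival, client $j$ is permanently assigned to some $a(j)\in F'$. The cost is

$$\sum_{i\in F'}f(i)+\sum_{j\in D}d(j,a(j))+M\ell(X).$$

Allowing cycles in $X$ changes nothing, since a spanning tree of $X$ can be extended whenever $X$ grows.

The OFL on $\mathcal N$ is the case $M=0$. In the OST on $\mathcal N$, terminals arrive at vertices of $F$. The algorithm keeps a growing connected subgraph of $G$ that contains $r$ and the terminals, and pays its length.

An algorithm is $c$-competitive if its expected cost is at most $c$ times the offline optimum, with no additive term. Randomized algorithms face an oblivious adversary.

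## 3 Notation and Definitions

We use the following notation.

- compFL is an OFL algorithm for $\mathcal N$ that is $\alpha$-competitive on inputs of length at most $n$. Its facilities are called *virtual*, and it assigns client $j$ to $v_j$. Its opening and connection costs are $O_{\mathrm{FL}}$ and $C_{\mathrm{FL}}$.
- compST is an OST algorithm for $\mathcal N$ that is $\beta$-competitive on inputs of length at most $n$.
- $\pi(j)$ is a site of $F$ nearest to $j$.
- ALG is the cost of the OCFL algorithm under analysis.
- $\mathrm{OPT}=O^*+C^*+S^*$ is the optimal offline cost, split into opening, connection and tree cost. The optimal solution has assignment $a^*$ and tree $T^*$, so $S^*=M\ell(T^*)$.

The optimal solution is feasible for the OFL. Also, $d(\pi(j),a^*(j))\le2d(j,a^*(j))$. Hence, for every $D'\subseteq D$,

$$E[O_{\mathrm{FL}}+C_{\mathrm{FL}}]\le\alpha\,\mathrm{OPT},\qquad \mathrm{OPT}_{\mathrm{ST}}(\pi(D'))\le\ell(T^*)+2\sum_{j\in D'}d(j,a^*(j)),\tag{1}$$

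where $\mathrm{OPT}_{\mathrm{ST}}$ is the length of an optimal Steiner tree on the given terminals and $r$.

In the analysis only, we regard each edge as a segment and extend $d$ and $\ell$ to the points of these segments. We write $B(y,s)$ for the closed ball of points within distance $s$ of $y$. The distance from a vertex to a subgraph is always attained at a vertex, so this convention does not affect the algorithms.

A 1-Lipschitz function maps a set of length $x$ to a set of reals of measure at most $x$. In particular, if a connected subgraph meets $B(y,s)$ and is not contained in $B(y,s')$, where $s'>s$, then it has length at least $s'-s$ inside $B(y,s')$.

## 4 The Backbone Algorithm

Our algorithm runs compFL alongside a *backbone procedure*. This procedure receives the sites $\pi(j)$ and maintains a growing connected subgraph $H\ni r$. Let $H_j$ be the backbone after client $j$, with $H_0=\{r\}$. We give a randomized backbone procedure in Section 4.2 and a deterministic one in Section 5.

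A facility is opened when a client is far from $F'$ compared with its distances to the virtual solution and to the backbone. If the client's virtual facility is expensive, we open that facility, because its opening cost covers the cost of joining it to $H$. Otherwise we open the nearby site that is cheapest to open and join, whether or not it is virtual.

> **Data:** $\mathcal N$ and $M$
>
> Set $F'\leftarrow\{r\}$. When a client $j$ arrives:
>
> 1. Send $j$ to compFL and obtain $v_j$.
> 2. Send $\pi(j)$ to the backbone procedure and buy the new edges of $H_j$.
> 3. Set $s_j\leftarrow d(j,v_j)+d(j,H_j)$.
> 4. If $d(j,F')>18s_j$:
>    - If $f(v_j)\ge Ms_j$, let $i=v_j$ (*type 1*).
>    - Otherwise, let $i$ minimize $f(i)+Md(i,H_j)$ over $F\cap B(j,6s_j)$ (*type 2*).
>    - Open $i$ and buy a shortest path from $i$ to $H_j$, called its *link*.
> 5. Assign $j$ to a nearest open facility.
>
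> **Algorithm 1:** The Backbone algorithm.

Links are not added to $H$. The subgraph $X$ is the union of $H$ and the links, so the solution is feasible.

### 4.1 Analysis of the Backbone Algorithm

The two lemmas below hold for every backbone procedure and every outcome of the random choices. We begin with the facilities and their links.

**Lemma 1.** *The opening costs plus $M$ times the length of the links total at most $2O_{\mathrm{FL}}+8M\ell(H_n)$.*

*Proof.* An opening of type 1 costs $f(v_j)+Md(v_j,H_j)\le f(v_j)+Ms_j\le2f(v_j)$. The facility $v_j$ was not yet open, because $d(j,v_j)\le s_j<d(j,F')$. So these openings cost at most $2O_{\mathrm{FL}}$ in total.

Let $J$ be the set of clients that cause an opening of type 2. For $j\in J$, let $g_j$ be the cost of that opening together with its link. Since $f(v_j)<Ms_j$, both $M$ and $s_j$ are positive. For a point $p$, define

$$h(p)=\min_{i\in F}\{f(i)+Md(p,i)\},$$

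and let $P_j=H_j\cap B(j,2s_j)$. The backbone $H_j$ meets $B(j,s_j)$ and contains $r$, and $d(j,r)>18s_j$. Hence $\ell(P_j)\ge s_j$.

For $p\in P_j$ we have $d(p,v_j)\le3s_j$, and so

$$h(p)\le4Ms_j.\tag{2}$$

The site that attains $h(p)$ is therefore within $4s_j$ of $p$, and within $6s_j$ of $j$. It was a candidate in step 4, and $p\in H_j$, so $g_j\le h(p)$. Integrating over $P_j$ gives

$$g_j\le\int_{P_j}\frac{h(p)}{s_j}\,d\ell(p).\tag{3}$$

Suppose that $p\in P_j\cap P_k$ for clients $j<k$ in $J$. When $k$ arrives, a facility within $6s_j$ of $j$ is open. Thus $18s_k<2s_k+2s_j+6s_j$, that is, $s_k<s_j/2$. Applying (2) to the last client whose set contains $p$, we get

$$\sum_{j\in J:\;p\in P_j}\frac{h(p)}{s_j}\le4M\left(1+\frac12+\frac14+\cdots\right)=8M.$$

Summing (3) over $J$ now gives $\sum_{j\in J}g_j\le8M\ell(H_n)$. □

Next we add the connection cost. Define the *rent* of the backbone as $R=\sum_{j}d(\pi(j),H_j)$.

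**Lemma 2.** $\mathrm{ALG}\le36(O_{\mathrm{FL}}+C_{\mathrm{FL}})+9M\ell(H_n)+18R$.

*Proof.* Each client $j$ is assigned at distance at most $18s_j$. Since $d(j,\pi(j))\le d(j,v_j)$, we have $s_j\le2d(j,v_j)+d(\pi(j),H_j)$. The connection cost is thus at most $36C_{\mathrm{FL}}+18R$. We add the backbone cost $M\ell(H_n)$ and the bound of Lemma 1. □

### 4.2 Analysis with a Sampled Backbone

The *sampled backbone* sends each $\pi(j)$ to compST independently with probability $1/\max\{1,M\}$, and takes $H$ to be the subgraph built by compST. Its analysis is the usual one [8, 11].

**Lemma 3.** *The sampled backbone satisfies $E[R]\le M\,E[\ell(H_n)]\le\beta(S^*+2C^*)$.*

*Proof.* The second inequality follows by applying (1) to the sample and taking expectations. If $M\le1$, then $R=0$. If $M>1$, condition on everything before the coin toss of client $j$. With probability $1/M$ the backbone grows by at least $d(\pi(j),H_{j-1})$, and the rent of $j$ is never more than this distance. Summing over $j$ gives the first inequality. □

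Together with Lemma 2, this yields our first theorem.

**Theorem 1.** *For every network and every $M\ge0$, Algorithm 1 with the sampled backbone is $(36\alpha+54\beta)$-competitive.*

*Proof.* By (1) and Lemmas 2 and 3,

$$E[\mathrm{ALG}]\le36\alpha\,\mathrm{OPT}+27\beta(S^*+2C^*)\le(36\alpha+54\beta)\,\mathrm{OPT}.\qquad\square$$

## 5 The Rounding Algorithm

To remove the sampling, we solve the following problem. Let $\{r\}=T_0\subseteq T_1\subseteq\dots\subseteq T_n$ be random connected subgraphs of $G$, and let $y_1,\dots,y_n$ be fixed vertices. At step $t$ we are told $y_t$ and the distribution of $T_t$. We must deterministically extend a connected subgraph $H\ni r$ so that it is about as close to $y_t$ as $T_t$ is. Its final length should be comparable to

$$\Lambda=E[\ell(T_n)].$$

For a vertex $z$, define the median distance

$$\rho_t(z)=\min\{s\ge0:\Pr[d(z,T_t)\le s]\ge1/2\}.$$

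Let $b_t=d(y_t,H_{t-1})/1400$. For a resolution $\eta\ge0$, the *net* $Z_t(\eta)$ is built as follows. Start from $\{y_t\}$ and scan the vertices of $B(y_t,2b_t)$ in a fixed order of nondecreasing $\rho_t$. Add $z$ if its distance to the current set exceeds $32\max\{\rho_t(z),\eta\}$. We write $\mathrm{mst}(Z)$ for the length of a minimum spanning tree of $Z$ in the metric $d$.

When $y_t$ is too far from $H$, the algorithm connects it. It then spends a comparable amount on a net around $y_t$, refining the net until the budget runs out.

> **Data:** $G$ and $r$
>
> Set $H\leftarrow\{r\}$. At step $t$, do nothing if $b_t\le8E[d(y_t,T_t)]$. Otherwise the step is *active*, and:
>
> 1. Add to $H$ a shortest path from $y_t$ to $H_{t-1}$.
> 2. If $\mathrm{mst}(Z_t(0))\le352b_t$, set $\eta_t\leftarrow0$. The step is *complete*.
> 3. Otherwise, let $\eta_t$ be the largest $\eta\in\{b_t,b_t/2,b_t/4,\dots\}$ with $\mathrm{mst}(Z_t(\eta))>352b_t$. The step is *truncated*.
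> 4. Add to $H$ a shortest path for each edge of a minimum spanning tree of $Z_t(2\eta_t)$.
>
> **Algorithm 2:** The Rounding algorithm.

The value in line 3 exists, because $Z_t(\eta)=Z_t(0)$ once $32\eta$ is smaller than every edge length. Since $Z_t(b_t)=\{y_t\}$, this value is at most $b_t/2$. Hence line 4 always adds length at most $352b_t$, and an active step adds at most $1752b_t$ in total.

### 5.1 Analysis of the Rounding Algorithm

We record three facts about an active step $t$. First, $d(y_t,r)\ge1400b_t>0$.

Second, put $\sigma_t(z)=\max\{\rho_t(z),\eta_t\}$. The construction of $Z_t(2\eta_t)$ gives

$$d(z,H_t)\le64\sigma_t(z)\quad\text{for every vertex }z\in B(y_t,2b_t).\tag{4}$$

Third, every later active step $t'$ has $1400b_{t'}\le d(y_{t'},H_t)\le d(y_{t'},y_t)$. Consequently,

$$B(y_t,5b_t)\cap B(y_{t'},5b_{t'})\ne\emptyset\quad\Longrightarrow\quad b_{t'}\le b_t/5.\tag{5}$$

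We charge each complete step to length that the random subgraph has gained recently.

**Lemma 4.** *The sum of $b_t$ over the complete steps is at most $8\Lambda$.*

*Proof.* Let $t$ be complete. Let $\tau$ be the last complete step before $t$ such that $B(y_\tau,b_\tau)$ meets $B(y_t,b_t)$, or let $\tau=0$ if there is none. We claim that

$$\Pr[d(y_t,T_\tau)\le b_t]<1/2.\tag{6}$$

This is clear for $\tau=0$. If $\tau>0$, then $y_t\in B(y_\tau,2b_\tau)$ by (5). Since $\eta_\tau=0$, inequality (4) gives $1400b_t\le d(y_t,H_\tau)\le64\rho_\tau(y_t)$. So $\rho_\tau(y_t)>b_t$, which is (6).

As $t$ is active, Markov's inequality gives $\Pr[d(y_t,T_t)\le b_t/2]\ge3/4$. Hence, with probability at least $1/4$, the subgraph $T_\tau$ misses $B(y_t,b_t)$ while $T_t$ joins $B(y_t,b_t/2)$ to the root. In that event the set

$$N_t=(T_t\setminus T_\tau)\cap B(y_t,b_t)$$

has length at least $b_t/2$. Thus $E[\ell(N_t)]\ge b_t/8$.

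The sets $N_t$ are disjoint in every outcome. Indeed, if $t'<t$ is complete and $B(y_{t'},b_{t'})$ meets $B(y_t,b_t)$, then $t'\le\tau$, so $N_{t'}\subseteq T_\tau$. All these sets lie in $T_n$, and the lemma follows. □

We now organize the truncated steps into a forest. The *parent* of a truncated step $c$ is the last truncated step $t<c$ with $d(y_t,y_c)\le4b_t$, if there is one. Let $\mathrm{ch}(t)$ be the set of children of $t$, and define

$$U_t=B(y_t,3b_t)\setminus\bigcup_{c\in\mathrm{ch}(t)}B(y_c,5b_c).$$

**Lemma 5.** *The sets $U_t$ of the truncated steps are pairwise disjoint.*

*Proof.* Suppose that $p\in U_t\cap U_{t'}$ with $t<t'$. Let $c$ be the first truncated step after $t$ with $p\in B(y_c,5b_c)$. It exists because $t'$ has this property. By (5), $d(y_t,y_c)\le3b_t+5b_c\le4b_t$. So $c$ has a parent $q$ with $t\le q<c$.

Again by (5), $d(p,y_q)\le5b_c+4b_q\le5b_q$. The choice of $c$ now forces $q=t$. But then $c\in\mathrm{ch}(t)$, and so $p\notin U_t$, a contradiction. □

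The next lemma is the heart of the analysis. A truncated step has found an expensive net. We show that the cost of this net appears either as length inside $U_t$ or in the sizes of the children.

**Lemma 6.** *Every truncated step $t$ satisfies*

$$11b_t\le2E[\ell(T_n\cap U_t)]+10\sum_{c\in\mathrm{ch}(t)}b_c.$$

*Proof.* Write $Z=Z_t(\eta_t)$, $y=y_t$ and $\sigma=\sigma_t$. Vertices are scanned in nondecreasing order of $\sigma$, so

$$d(z,z')>32\sigma(z)\quad\text{for all }z\in Z\setminus\{y\},\ z'\in Z\setminus\{z\}.\tag{7}$$

Root a minimum spanning tree of $Z$ at $y$. For $z\in Z\setminus\{y\}$, let $w_z$ be the length of the tree edge from $z$ towards $y$. Let $u_z$ be the number of the form $4^k$, $k\in\mathbb Z$, with $8u_z<w_z\le32u_z$. Then

$$\sum_zu_z\ge\mathrm{mst}(Z)/32>11b_t.\tag{8}$$

Let $Q_z$ be the vertex set of the component of $z$ after all tree edges longer than $8u_z$ are deleted. Then $z$ is the top vertex of $Q_z$, and $y\notin Q_z$. Since the spanning tree is minimum, $d(Q_z,Z\setminus Q_z)>8u_z$. Every $q\in Q_z$ has $w_q\le32u_z$, so (7) gives

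$$\sigma(q)\le u_z\quad\text{for all }q\in Q_z.\tag{9}$$

Define the *moat* of $z$ as

$$A_z=\{p:u_z<d(p,Q_z)<2u_z\}.$$

Since $Z\subseteq B(y,2b_t)$, we have $w_z\le4b_t$ and $2u_z<b_t$. Hence $A_z\subseteq B(y,3b_t)$. Also, $d(p,Z)=d(p,Q_z)$ for every $p\in A_z$.

We first show that the moats are well separated. For $z\ne z'$,

$$d(p,p')>\tfrac12\max\{u_z,u_{z'}\}\quad\text{for all }p\in A_z,\ p'\in A_{z'}.\tag{10}$$

If $u_z=u_{z'}$, then $Q_z$ and $Q_{z'}$ are different components, since their top vertices differ. So $d(p,p')>4u_z$. Otherwise we may assume $u_{z'}\le u_z/4$. Then $d(p,Z)>u_z$ and $d(p',Z)<u_z/2$, which again gives (10).

Next we show that the ball $B(y_c,5b_c)$ of a child $c$ meets at most one moat. If it meets $A_z$, then $d(y_c,q)\le5b_c+2u_z$ for some $q\in Q_z$. By (4) and (9),

$$1400b_c\le d(y_c,H_t)\le5b_c+2u_z+64u_z.$$

Thus $b_c\le u_z/20$, and the ball has diameter at most $10b_c\le u_z/2$. By (10), it meets no other moat. Let $\mathrm{ch}_z$ be the set of children whose balls meet $A_z$. These sets are therefore disjoint.

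Finally we bound each $u_z$. By (9), with probability at least $1/2$ the subgraph $T_t$ comes within $u_z$ of $z$. It also contains $r$, and $d(r,Q_z)\ge1398b_t>2u_z$. In this event, the 1-Lipschitz function $d(\cdot,Q_z)$ maps $T_t\cap A_z$ onto the interval $(u_z,2u_z)$.

The set $T_t\cap A_z$ is covered by $T_n\cap A_z\cap U_t$ and the balls of the children in $\mathrm{ch}_z$. The image of the ball of $c$ has measure at most $10b_c$. So, with probability at least $1/2$,

$$\ell(T_n\cap A_z\cap U_t)\ge u_z-10\sum_{c\in\mathrm{ch}_z}b_c.$$

The right side is not random, and the left side is nonnegative. Therefore

$$u_z\le2E[\ell(T_n\cap A_z\cap U_t)]+10\sum_{c\in\mathrm{ch}_z}b_c.$$

We sum over $z$ and use (8), together with the disjointness of the moats and of the sets $\mathrm{ch}_z$. □

The three lemmas give the rounding theorem. We have not tried to optimize its constant.

**Theorem 2.** *Let $\gamma=20000$. Algorithm 2 maintains a growing connected subgraph containing $r$ such that $d(y_t,H_t)\le\gamma E[d(y_t,T_t)]$ for every $t$, and $\ell(H_n)\le\gamma E[\ell(T_n)]$.*

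*Proof.* After an active step, $y_t\in H_t$. At any other step, $d(y_t,H_t)=1400b_t\le11200\,E[d(y_t,T_t)]$.

Let $\Sigma$ be the sum of $b_t$ over the truncated steps. Each step has at most one parent, so Lemmas 5 and 6 give $11\Sigma\le2\Lambda+10\Sigma$. Hence $\Sigma\le2\Lambda$. With Lemma 4,

$$\ell(H_n)\le1752(8\Lambda+2\Lambda)\le\gamma\Lambda.\qquad\square$$

### 5.2 Analysis with a Deterministic Backbone

Assume that compST is deterministic. For $M\le1$ the sampled backbone already uses no randomness, so let $M>1$. We need a random subgraph whose distribution is easy to compute.

Run $m=\lceil M\rceil$ copies of compST. Send $\pi(j)$ to a single copy, one whose current subgraph is *farthest* from $\pi(j)$. Let $T_j$ be the subgraph, after client $j$, of one copy chosen uniformly at random at the outset. This choice is never carried out, as it serves only to define a distribution. The *deterministic backbone* is the output of Algorithm 2 on these distributions, with $y_j=\pi(j)$.

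**Lemma 7.** *For the deterministic backbone, both $M\ell(H_n)$ and $R$ are at most $2\gamma\beta(S^*+C^*)$.*

*Proof.* Let $W$ be the sum of the final lengths of the $m$ copies. The copies partition the clients, and $m\le2M$. So (1) gives

$$W\le\beta\bigl(m\ell(T^*)+2C^*\bigr)\le2\beta(S^*+C^*).$$

We have $M\,E[\ell(T_n)]=MW/m\le W$. The copy that receives $\pi(j)$ grows by at least its previous distance to $\pi(j)$. That distance was the largest among the copies, so it is at least $E[d(\pi(j),T_j)]$. Hence $\sum_jE[d(\pi(j),T_j)]\le W$. Theorem 2 now gives $M\ell(H_n)\le\gamma W$ and $R\le\gamma W$. □

We can now state the deterministic reduction.

**Theorem 3.** *If compFL and compST are deterministic, then for every $M\ge0$ there is a deterministic $O(\alpha+\beta)$-competitive algorithm for the OCFL on $\mathcal N$. The hidden constant is absolute. For each client, the algorithm makes one call to compFL and one call to a copy of compST, and otherwise runs in polynomial time.*

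*Proof.* For $M\le1$ use Theorem 1. For $M>1$, inequality (1) and Lemmas 2 and 7 give $\mathrm{ALG}\le(36\alpha+54\gamma\beta)\,\mathrm{OPT}$.

At most $n$ copies ever receive a terminal. The others all hold $\{r\}$, so only their number is stored. The medians and expectations can thus be computed in polynomial time. The number of resolutions tried in line 3 of Algorithm 2 is logarithmic in the ratio of the diameter to the shortest edge length. □

When $F=V$ and $f\equiv0$ we may take $\alpha=1$. Theorem 3 then turns any deterministic $\beta$-competitive OST algorithm into a deterministic $O(\beta)$-competitive algorithm for single-source rent-or-buy on the same graph.

## 6 Lower Bounds and Special Networks

Let $c_{\mathrm{OFL}}(\mathcal N)$ and $c_{\mathrm{OST}}(\mathcal N)$ be the infima of the competitive ratios achievable on $\mathcal N$ for inputs of unrestricted length. Let $c_{\mathrm{OCFL}}(\mathcal N)$ be the supremum over $M\ge0$ of the corresponding quantity for the OCFL. Our reductions are tight on each network.

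**Theorem 4.** *There is an absolute constant $K$ such that every network $\mathcal N$ satisfies*

$$\max\{c_{\mathrm{OFL}}(\mathcal N),c_{\mathrm{OST}}(\mathcal N)\}\le c_{\mathrm{OCFL}}(\mathcal N)\le K\max\{c_{\mathrm{OFL}}(\mathcal N),c_{\mathrm{OST}}(\mathcal N)\}.$$

*This holds when all three ratios are deterministic, and also when all three are randomized.*

*Proof.* The upper bound follows from Theorems 1 and 3. The case $M=0$ shows that $c_{\mathrm{OFL}}\le c_{\mathrm{OCFL}}$.

For the OST, let $\delta$ be the shortest edge length and $\Delta$ the diameter. Fix $\varepsilon>0$, and choose $M>0$ with $\sum_{i\in F}f(i)\le\varepsilon M\delta$. Take a $c$-competitive OCFL algorithm for this $M$. When a terminal $x$ arrives, give that algorithm $\lceil M\Delta/\delta\rceil$ clients at $x$, and copy the edges it buys. If $x$ is still not connected, buy a shortest path from $x$ to $r$. In that case $x$ was not opened, so these clients paid at least $M\Delta$ in total.

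The resulting subgraph has length at most $\mathrm{ALG}/M$. If some terminal differs from $r$, then $\mathrm{OPT}_{\mathrm{ST}}\ge\delta$, and so $\mathrm{OPT}\le(1+\varepsilon)M\,\mathrm{OPT}_{\mathrm{ST}}$. Otherwise both optima are zero. We have thus built a $(1+\varepsilon)c$-competitive OST algorithm. □

Next we apply the reduction to graphs on which the OST is easy. The lower bound adapts the construction of Fotakis [2].

**Theorem 5.** *On edge-weighted outerplanar graphs, the OCFL has a deterministic $O(\log n/\log\log n)$-competitive algorithm for all $F$, $f$ and $M\ge0$. If $f\equiv0$, with $F$ arbitrary, it has a deterministic $O(1)$-competitive algorithm. For every fixed $M$, the first bound is optimal, even for randomized algorithms on trees.*

*Proof.* Apply Theorem 3 with the OST algorithm of [4], for which $\beta=O(1)$, and the OFL algorithm of [2], for which $\alpha=O(\log n/\log\log n)$. If $f\equiv0$, assigning each $j$ to $\pi(j)$ gives $\alpha=1$.

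For the lower bound, let $\lambda=\max\{1,\lceil M\rceil\}$ and $k\ge2$. Take a complete binary tree of depth $k$ rooted at $r$, in which the edges between depths $i-1$ and $i$ have length $k^{1-i}$. Every vertex other than $r$ is a site of cost $\lambda k$. Choose a uniformly random path $r,x_1,\dots,x_k$ to a leaf. In phase $i=1,\dots,k$, present $\lambda k^i$ clients at $x_i$. Opening $x_k$ shows that

$$\mathrm{OPT}\le\lambda k+2M+\sum_{i=1}^k\lambda k^i\cdot2k^{-i}\le4\lambda k.$$

Consider the end of a phase $i<k$. If no facility is open in the subtree of $x_i$, the clients of this phase have paid at least $\lambda k$. Otherwise, fix one such facility. With conditional probability at least $1/2$ it lies outside the subtree of $x_{i+1}$, and then we charge its cost $\lambda k$ to phase $i$. No facility is charged twice.

So $E[\mathrm{ALG}]\ge(k-1)\lambda k/2$, and the ratio is at least $(k-1)/8$. There are at most $2\lambda k^k$ clients, so we may take $k=\Omega(\log n/\log\log n)$. □

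Finally, we show that a black-box reduction cannot restrict itself to virtual facilities.

**Theorem 6.** *For every $L\ge1$ there are a network, a factor $M\ge1$, algorithms compFL and compST with $\alpha=\beta=1$, and a sequence of $2^L-1$ clients with the following property. Every OCFL algorithm that opens, besides $r$, only facilities already opened by compFL pays at least $(\sqrt L/3)\,\mathrm{OPT}$.*

*Proof.* Let $M=\sqrt L$. Take the path through the multiples of $2^{-L}$ in $[0,1]$, rooted at $0$. For $i=1,\dots,L$, attach a leaf of *level* $i$ to each odd multiple of $2^{-i}$, by an edge of length $2^{-i}/M$. Every vertex is a free site. Let compFL open a facility at each arriving client, and let compST buy the path from each terminal to the root. Both are optimal.

Present one client at each leaf, in order of increasing level. A client of level $i$ is at distance at least $2^{-i}$ from $r$ and from all earlier clients. So the algorithm either pays that much to assign it, or buys its leaf edge at cost $2^{-i}$. Level $i$ has $2^{i-1}$ clients, and hence $\mathrm{ALG}\ge L/2$. Buying the path and opening all its vertices gives $\mathrm{OPT}\le M+L/(2M)=3\sqrt L/2$. □

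## 7 Conclusion and Future Work

We showed that on every network the competitive ratios of the OFL and the OST add, up to a constant factor, when the two problems are combined into the OCFL. This holds with and without randomization. Any improvement for the two basic problems on a class of networks therefore carries over to the OCFL, as it does for trees and outerplanar graphs.

Theorem 4 concerns the worst scaling factor, and it would be interesting to characterize the ratio of a network for each fixed $M$. It is also natural to ask whether Theorem 2 extends from growing trees to growing forests, with a view to a deterministic constant-loss reduction from multicommodity rent-or-buy to Online Steiner Forest.
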